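\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\widetilde}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Lyu--Wang perturbation bound\\ for invariant subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $A+\Delta A$ be diagonalizable matrices with invariant subspaces
$\mathcal X_1$ and $\W{\mathcal X}_1$ of equal dimension. Suppose that the
eigenvalues of $A+\Delta A$ on $\W{\mathcal X}_1$ are separated from the
eigenvalues of $A$ complementary to $\mathcal X_1$. Lyu and Wang proved a bound
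on the $\sin\Theta$ distance between the two subspaces in which the only
condition number is that of the complementary left eigenvectors of $A$. We
derive their bound from a single scalar recurrence, which follows from the
triangle inequality. Under the same assumptions, the argument also replaces the
Frobenius norm of $\Delta A$ in their bound by the spectral norm.

\medskip
\textbf{MSC Classification Codes.} 15A42, 47A15, 47A55
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider two diagonalizable complex $n\times n$ matrices $A$ and
$\W A=A+\Delta A$. Fix $1\le r<n$, and split their invertible eigenvector
matrices $X=[X_1,X_2]$ and $\W X=[\W X_1,\W X_2]$ after the $r$th column:
\begin{equation}\label{eq:decomp}
AX=X\begin{pmatrix}\Lambda_1&\\&\Lambda_2\end{pmatrix},
\qquad
\W A\W X=\W X\begin{pmatrix}\W\Lambda_1&\\&\W\Lambda_2\end{pmatrix},
\end{equation}
where the four blocks are diagonal. The question is how far
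$\W{\mathcal X}_1=\spn(\W X_1)$ can be from $\mathcal X_1=\spn(X_1)$, especially
when the columns of $X_1$ or $\W X_1$ are nearly dependent.

\subsection{Motivation}
For Hermitian matrices, Davis and Kahan \cite{DK} control this distance by the
size of the perturbation and a spectral gap. For general matrices, Stewart
\cite{Stewart} replaces the gap by the separation of two matrices, which can be
much smaller than the distance between their spectra \cite{Varah}. The usual
estimate of the separation in terms of eigenvalues brings in the condition
number $\kappa_2(X_1)$; see \cite[Section 1.1]{LW}.

Lyu and Wang \cite[Theorem 3.1]{LW} showed that this factor can be avoided. Write
$(X^{-1})^*=[V_1,V_2]$, split like $X$. Let $d_j$ be the distance from the $j$th
diagonal entry of $\W\Lambda_1$ to the spectrum of $\Lambda_2$, and suppose that
$\delta_\lambda=\min_j d_j>0$. Their theorem is
\begin{equation}\label{eq:LW}
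\|\sin\Theta(\mathcal X_1,\W{\mathcal X}_1)\|
\le\frac{\kappa_2(V_2)\|\Delta A\|_F}{a}\prod_{j=1}^r\Big(1+\frac a{d_j}\Big)
\le\frac{\kappa_2(V_2)\|\Delta A\|_F}{a}\Big(1+\frac a{\delta_\lambda}\Big)^r,
\end{equation}
where $a=\|A\|+\|\Delta A\|+\rho(\Lambda_2)$ and $\rho$ is the spectral radius.

For a single perturbed eigenvector of a diagonalizable matrix, a $\sin\theta$
theorem was given earlier by Eisenstat and Ipsen \cite{EI}. The difficulty in
\eqref{eq:LW} is that estimates for individual vectors do not pass to their span.

\begin{example}\label{ex:span}
Let $\eta>0$ be small. Both vectors $e_1\pm\eta(e_2+e_3)$ make an angle less than
$\eta$ with the plane $\spn(e_1,e_2)$. Yet their span contains $e_2+e_3$, whose
angle with that plane is $\pi/4$.
\end{example}

The proof in \cite{LW}, which is the only earlier proof of \eqref{eq:LW} known to
us, overcomes this in four stages. It first writes the matrix to be estimated as
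a Hadamard product between two inverse QR factors. It then cancels the
ill-conditioned factor, one row at a time, by expanding a characteristic
polynomial in elementary symmetric functions. Next it majorizes the expansion by
a second polynomial. Finally it sums over the rows, which produces the Frobenius
norm.

\subsection{Contribution}
We give a proof that needs none of these stages. Instead of estimating
eigenvectors and then combining them, we estimate the worst unit vector in the
span of the first $j$ perturbed eigenvectors. Shifting $\W A$ by the $j$th
eigenvalue maps this span into the previous one. The triangle inequality then
shows that passing from $j-1$ to $j$ costs the factor $1+a/d_j$ of
\eqref{eq:LW}. The coordinates of a vector in the eigenvector basis are never
estimated, so there is no ill-conditioned factor to cancel. The proof gives
\eqref{eq:LW} with $\|\Delta A\|$ in place of $\|\Delta A\|_F$, and the former can
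be smaller by a factor of $\sqrt n$.

The ingredients are classical. Multiplying a residual by left eigenvectors is the
standard way to prove $\sin\Theta$ theorems \cite{DK,EI,Ipsen}, and our step $j=1$
is the single-vector estimate of \cite{EI}. Moving along a chain of invariant
subspaces is a coordinate-free form of triangular substitution, as used to solve
Sylvester equations \cite{BS} and to bound inverses of triangular matrices
\cite[Chapter 8]{Higham}. The shifts that we apply one at a time are the linear
factors of the polynomial expanded in \cite{LW}; for polynomial methods for
Sylvester equations, see also \cite{Nevanlinna}. What we add is the observation
that one recurrence along the chain yields all of \eqref{eq:LW}, in the spectral
norm.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:main} contains
the theorem and its proof. The appendix, on which nothing else depends, compares
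the proof with another route to \eqref{eq:LW}.

\section{Notation \& Assumptions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, $S(\cdot)$ for the spectrum, and $e_i$ for the standard basis
vectors. The diagonal entries of $\W\Lambda_1$ are
$\W\lambda_1,\dots,\W\lambda_r$. The matrix $V_2^*$ consists of the last $n-r$
rows of $X^{-1}$, so
\begin{equation}\label{eq:left}
V_2^*A=\Lambda_2V_2^*,\qquad \ker V_2^*=\mathcal X_1.
\end{equation}
The least of its $n-r$ singular values is $\sigma_{\min}(V_2)>0$, and
$\kappa_2(V_2)=\|V_2\|/\sigma_{\min}(V_2)$. We make one assumption on the
eigenvalues, which is Assumption 2 of \cite{LW}.

\medskip
\textbf{Assumption 1 [Eigengap]:} For $j=1,\dots,r$,
\[
d_j:=\min_{\mu\in S(\Lambda_2)}|\W\lambda_j-\mu|>0.
\]
In particular, $a=\|A\|+\|\Delta A\|+\rho(\Lambda_2)\ge d_1>0$.

\medskip
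Let $Q$ and $\W Q$ be orthonormal bases of $\mathcal X_1$ and $\W{\mathcal X}_1$.
The principal angles are the arccosines of the singular values of $Q^*\W Q$, and
$\|\sin\Theta(\mathcal X_1,\W{\mathcal X}_1)\|$ is the largest of their sines. A
unit vector $x=\W Qy$ has $\dist(x,\mathcal X_1)^2=1-\|Q^*\W Qy\|^2$, so this sine
is the largest distance from a unit vector of $\W{\mathcal X}_1$ to $\mathcal X_1$.
Since $\ker V_2^*=\mathcal X_1$, we have
$\|V_2^*x\|\ge\sigma_{\min}(V_2)\dist(x,\mathcal X_1)$, and therefore
\begin{equation}\label{eq:sin}
\|\sin\Theta(\mathcal X_1,\W{\mathcal X}_1)\|
\le\frac{\max\{\|V_2^*x\|:x\in\W{\mathcal X}_1,\ \|x\|\le1\}}{\sigma_{\min}(V_2)}.
\end{equation}

\section{Main results}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $A$ and $\W A=A+\Delta A$ be diagonalized as in \eqref{eq:decomp}, and let
Assumption 1 hold. With $a=\|A\|+\|\Delta A\|+\rho(\Lambda_2)$,
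\begin{equation}\label{eq:main}
\|\sin\Theta(\mathcal X_1,\W{\mathcal X}_1)\|
\le\frac{\kappa_2(V_2)\|\Delta A\|}{a}
\left[\,\prod_{j=1}^r\Big(1+\frac a{d_j}\Big)-1\right].
\end{equation}
\end{theorem}

\begin{remark}
The hypotheses are those of \cite[Theorem 3.1]{LW}. Both inequalities in
\eqref{eq:LW} follow, because $\|\Delta A\|\le\|\Delta A\|_F$ and
$d_j\ge\delta_\lambda$. The term $-1$ also occurs in an intermediate estimate in
\cite{LW}, so the real gain is the change of norm.
\end{remark}

\subsection{Tightness of the bound \eqref{eq:main}}
Examples in \cite[Section 3.1]{LW} show that the $r$th power of the gap and the
factor $\kappa_2(V_2)$ are needed. The following variant of their Example 3.4
shows that the right side of \eqref{eq:main} cannot be multiplied by any constant
less than $1$.

\begin{example}
Fix $r\ge2$, and let $n=r+1$ and $0<\delta<1$. Define
\[
Ae_j=e_{j+1}\ \ (j<r),\qquad Ae_r=\delta^re_1,\qquad Ae_{r+1}=0,\qquad
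\Delta A=\delta^{r+1}e_{r+1}e_r^*.
\]
Both $A$ and $\W A$ have the characteristic polynomial $z(z^r-\delta^r)$, whose
roots are distinct. Take $\Lambda_2=\W\Lambda_2=0$. The two subspaces are then the
ranges of $A$ and $\W A$:
\[
\mathcal X_1=\spn(e_1,\dots,e_r),\qquad
\W{\mathcal X}_1=\spn(e_1+\delta e_{r+1},e_2,\dots,e_r).
\]
So the left side of \eqref{eq:main} is $\delta/\sqrt{1+\delta^2}$. Since
$\kappa_2(V_2)=1$, $d_j=\delta$ and $a=1+\delta^{r+1}$, the right side is
$\delta\,[(a+\delta)^r-\delta^r]/a$. The ratio of the two sides tends to $1$ as
$\delta\to0$.
\end{example}

\subsection{Proof of the theorem}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal W_j$ be the span of the first $j$ columns of $\W X_1$, with
$\mathcal W_0=\{0\}$, and put
\[
s_j=\max\{\|V_2^*x\|:x\in\mathcal W_j,\ \|x\|\le1\},\qquad
c=\frac{\|V_2\|\,\|\Delta A\|}{a}.
\]
The matrix $\W A-\W\lambda_jI$ annihilates the $j$th column of $\W X_1$ and
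rescales the others, so it maps $\mathcal W_j$ into $\mathcal W_{j-1}$. Its norm
is at most $a+d_j$, because $|\W\lambda_j|\le\rho(\Lambda_2)+d_j$. Take an $x$
attaining $s_j$. By \eqref{eq:left},
\[
(\Lambda_2-\W\lambda_jI)\,V_2^*x=V_2^*(\W A-\W\lambda_jI)x-V_2^*\Delta A\,x.
\]
The matrix $\Lambda_2-\W\lambda_jI$ is diagonal, with diagonal entries of modulus
at least $d_j$. Taking norms therefore gives
\begin{equation}\label{eq:rec}
d_js_j\le(a+d_j)s_{j-1}+ac,
\qquad\text{that is,}\qquad
s_j+c\le\Big(1+\frac a{d_j}\Big)(s_{j-1}+c).
\end{equation}
Since $s_0=0$, we obtain $s_r+c\le c\prod_{j=1}^r(1+a/d_j)$. By \eqref{eq:sin},
$\|\sin\Theta(\mathcal X_1,\W{\mathcal X}_1)\|\le s_r/\sigma_{\min}(V_2)$, and
\eqref{eq:main} follows.
\end{proof}

\begin{remark}\label{rem:ext}
The proof uses the decompositions \eqref{eq:decomp} only through \eqref{eq:left},
with $\Lambda_2$ diagonal, and the inclusions
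$(\W A-\W\lambda_jI)\mathcal W_j\subseteq\mathcal W_{j-1}$. Under Assumption 1 it
therefore gives two separate extensions.
\begin{itemize}
\item[(i)] In the setting of Theorem \ref{thm:main}, all columns of $\W X_1$ with
the same eigenvalue can be added in one step. Hence the product in
\eqref{eq:main} needs only one factor for each distinct eigenvalue of
$\W\Lambda_1$.
\item[(ii)] With all $r$ factors, \eqref{eq:main} remains true when $\Lambda_1$
and $\W\Lambda_1$ are merely upper triangular, provided that $\Lambda_2$ is still
diagonal. Thus Jordan blocks are allowed in both subspaces.
\end{itemize}
\end{remark}

\section{Appendix}
\subsection{Alternative proof of \eqref{eq:LW} using determinants}
For comparison, we record what happens if one keeps the row-by-row plan of
\cite{LW} and replaces its polynomial calculation by the classical inequality
\begin{equation}\label{eq:det}
\|B^{-1}\|\le\frac{\|B\|^{r-1}}{|\det B|}
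\end{equation}
for invertible $r\times r$ matrices \cite{Kato}. This inequality holds because
$|\det B|$ is the product of the singular values of $B$.

Put $T=\W Q^*\W A\W Q$. Then $\W A\W Q=\W QT$, and the eigenvalues of $T$ are
$\W\lambda_1,\dots,\W\lambda_r$. Each row $v^*$ of $V_2^*$ satisfies
$v^*A=\mu v^*$ for some $\mu\in S(\Lambda_2)$, so
\[
v^*\W Q\,(T-\mu I)=v^*\Delta A\,\W Q.
\]
Here $\|T-\mu I\|\le a$ and $|\det(T-\mu I)|\ge\prod_jd_j>0$. Hence
\eqref{eq:det} gives $\|v^*\W Q\|\le\|v^*\Delta A\|\,a^{r-1}/\prod_jd_j$. Square,
sum over the rows, and use $\|V_2^*\W Q\|\le\|V_2^*\W Q\|_F$ and
$\|V_2^*\Delta A\|_F\le\|V_2\|\|\Delta A\|_F$. By \eqref{eq:sin},
\begin{equation}\label{eq:alt}
\|\sin\Theta(\mathcal X_1,\W{\mathcal X}_1)\|
\le\frac{\kappa_2(V_2)\|\Delta A\|_F}{a}\prod_{j=1}^r\frac a{d_j},
\end{equation}
which again implies \eqref{eq:LW}.

The bound \eqref{eq:alt} has smaller factors than \eqref{eq:main}, and it is the
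better one when $\Delta A$ has rank one and $r\ge2$. However, it retains the
Frobenius norm and counts repeated eigenvalues with multiplicity. Its proof also
needs the compression $T$, an estimate for the resolvent of that nonnormal
matrix, and a sum over rows. The recurrence \eqref{eq:rec} needs none of the
three.

\end{document}
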